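# Entailment in Hybrid Logic with ↓ and @ Is Undecidable without Boolean Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting the Boolean connectives has been proposed as a way of taming hybrid logic with the operators $\Diamond,\Box,{\downarrow},@$. We show that entailment and equivalence stay undecidable when all connectives are removed, so that a formula is a string of operators followed by one state variable. This holds with three variables and without propositions, nominals or constants, over every frame class containing the finite acyclic frames. If, in addition, no frame in the class has an infinite path, then satisfiability of a single such formula is undecidable.

Over the class of all frames, and with all four operators, we also classify satisfiability for every finite set of connectives. It is trivial, PSPACE-complete, TOWER-complete or coRE-complete. The two middle cases had been claimed to lie in LOGSPACE.

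**Key words:** hybrid logic, entailment, satisfiability, undecidability, Post's lattice

## 1 Introduction

The binder ${\downarrow}$ lets a modal formula name the current state, and the operator $@$ lets it return there. With all Boolean connectives, the binder makes satisfiability undecidable [3,1]. Decidability can be recovered by bounding the width of frames or by forbidding certain nestings of operators [5].

Meier, Mundhenk, Schneider, Thomas, Weber and Weiss [12] asked how much of this undecidability is due to the connectives. Working through Post's lattice, they proved undecidability only for sets of connectives that, together with the constant 1, generate all Boolean functions. Over arbitrary frames, they stated LOGSPACE upper bounds for the fragments with only negation and with only disjunction and constants. They left decidability open for the conjunctive, monotone and affine fragments. Göller et al. [9] later classified monotone fragments over linear frames and the natural numbers, where the full logic is already decidable. A recent survey of this line of work is [2].

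We show that no restriction of the connectives removes undecidability, because none of them is needed for it. Call a sentence a *word* if it is a string of operators followed by a state variable, such as ${\downarrow}r.\Box\Box{\downarrow}x.@_r\Diamond x$. Every word is true in the reflexive singleton, so its satisfiability over arbitrary frames is trivial. Yet it is undecidable whether a given word entails one fixed word. This matters for the description logics that motivated [12], since entailment is their subsumption problem. Over finite acyclic frames, satisfiability of words is undecidable too. As a by-product, truth in set theory is undecidable for sentences made of one existential quantifier, a string of bounded quantifiers, and a single atom. These results are in Section 3.2.

The same technique determines the complexity of satisfiability over all frames for every set $B$ of connectives (Sections 3.3–3.5 and Table 1). As LOGSPACE $\neq$ PSPACE, this refutes Theorem 3.13 of [12], and Theorem 3.17 of [12] for the class of all frames. Theorem numbers refer to the arXiv version.

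| Clone $[B\cup\{1\}]$ | Typical $B$ | Stated in [12] | This paper |
|---|---|---|---|
| within $\mathsf R_1$ | $\emptyset$, $\{\wedge,\to\}$ | trivial | trivial, but entailment is RE-complete |
| $\mathsf I$, $\mathsf N$ | $\{0\}$, $\{\neg\}$ | LOGSPACE-complete | PSPACE-complete |
| $\mathsf V$ | $\{\vee,0\}$ | LOGSPACE-complete | TOWER-complete |
| $\mathsf E$ | $\{\wedge,0\}$ | coNP-hard | coRE-complete |
| $\mathsf M$ | $\{\wedge,\vee,0\}$ | PSPACE-hard | coRE-complete |
| $\mathsf L$ | $\{\oplus\}$ | LOGSPACE-hard | coRE-complete |
| $\mathsf{BF}$ | $\{\wedge,\neg\}$ | coRE-complete | coRE-complete |

**Table 1.** Satisfiability over all frames with the operators $\Diamond,\Box,{\downarrow},@$.

The proofs rest on two observations. First, a modal step followed by a jump back is not idle: it asserts or tests that a successor exists. This lets a string simulate a set of modal Horn rules. Second, although a word contains only one equality test, that test suffices to assemble a grid.

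Several ingredients have precedents. Replacing propositions by variable-free formulae is a known device [10,6]. The pattern $\exists x\,\alpha\wedge\forall x(\alpha\to\beta)$, which our strings express, is the one behind Palyutin's h-formulae [13]. Our equality test combines the spy point of [3] with the path agreements that make KL-ONE undecidable [16]. Undecidability for bounded set-theoretic formulae *with* connectives is shown in [14,4], where the aim is to have few quantifier alternations.

## 2 Preliminaries

**Boolean Functions and Clones.** For a finite set $B$ of Boolean functions, $[B]$ is its closure under composition and projections. The clone $\mathsf R_1$ consists of the functions with $f(1,\dots,1)=1$. By Post's classification [15], exactly seven clones contain both constants:
$$\mathsf I=[0,1],\quad \mathsf N=[\neg,0,1],\quad \mathsf V=[\vee,0,1],\quad \mathsf E=[\wedge,0,1],$$
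$$\mathsf M=[\wedge,\vee,0,1],\quad \mathsf L=[\oplus,0,1],\quad \mathsf{BF}=[\wedge,\neg].$$

**Hybrid Logic.** The formulae of $\mathcal{HL}(B)$ are
$$\varphi::=a\mid c(\varphi,\dots,\varphi)\mid\Diamond\varphi\mid\Box\varphi\mid{\downarrow}x.\varphi\mid @_t\varphi .$$
Here $a$ is a proposition, nominal or state variable, $c\in B$, and $t$ is a nominal or state variable. Formulae are evaluated at a state of a Kripke structure $K=(W,R,\eta)$ under an assignment of states to variables. A nominal or variable is true exactly at the state it names. The operator ${\downarrow}x.$ assigns the current state to $x$, and $@_t$ moves to the state named by $t$. A *sentence* has no free variables and no nominals.

A *string* $\pi$ is a finite sequence of operators. Its *dual* $\bar\pi$ exchanges $\Diamond$ and $\Box$, so $\neg\pi\psi\equiv\bar\pi\neg\psi$. A *word* is a sentence $\pi x$ with $x$ a state variable. The constant $1$ is always available as the word ${\downarrow}y.y$. If $B\not\subseteq\mathsf R_1$, then $0$ is available as $c(1,\dots,1)$ for some $c\in B$.

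A formula $\pi t$ has a *prefix form*
$$Q_1x_1{\in}x_{\mathrm{pa}(1)}\ \cdots\ Q_nx_n{\in}x_{\mathrm{pa}(n)}\ (x_a=x_b),\qquad \mathrm{pa}(j)<j,$$
where $v\in u$ means $uRv$. It has one quantifier for each modal operator. The variable $x_0$ is the initial state, and $x_{-1},x_{-2},\dots$ stand for the nominals and free variables. To compute it, read $\pi$ from the left and record which $x_i$ is the current state and which is the value of each state variable.

**Properties of Frames.** A *path* is a sequence $w_0Rw_1R\cdots$, with repetitions allowed. A frame is *acyclic* if no path of positive length returns to its start. The *height* of a state is the supremum of the lengths of the paths starting there. A state is *at depth $d$ from $w$* if some path of length $d$ leads from $w$ to it.

**The Decision Problems.** For a frame class $\mathfrak F$, the problem $\mathfrak F\text{-SAT}(B)$ is satisfiability of $\mathcal{HL}(B)$-formulae over $\mathfrak F$. We write $\mathrm{SAT}(B)$ for the class of all frames. A sentence $\varphi$ *entails* $\psi$ over $\mathfrak F$ if $\psi$ holds wherever $\varphi$ does, in every structure based on a frame in $\mathfrak F$.

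**Complexity Theory.** PSPACE-hardness refers to logspace reductions. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e(n))$ for an elementary function $e$. Hardness for it refers to elementary reductions [17].

**Known results.** We use the following facts.

**Theorem 2.1.**

1. If $B\subseteq\mathsf R_1$, every $\mathcal{HL}(B)$-formula holds in the reflexive singleton with all atoms true [12].
2. Hybrid logic translates into first-order logic. Hence, over all frames, satisfiability is in coRE and entailment is in RE [1].
3. Satisfiability in the modal logic K is decidable in space polynomial in the number of distinct subformulae, by the tableau algorithm of [11].
4. Satisfiability of first-order sentences over finite linear orders with one unary predicate is TOWER-hard [18,17]. By the standard translation to automata, a satisfiable sentence of length $n$ has a model of size at most $\mathrm{tow}(cn)$, for a constant $c$.

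## 3 Results

Section 3.1 shows what strings can express. We then move upwards through Post's lattice, from the empty set of connectives (Section 3.2) through constants and negation (Section 3.3) and disjunction (Section 3.4) to all remaining clones (Section 3.5).

### 3.1 How to say "and" without a conjunction

We first encode the propositions $p_0,p_1,\dots$ in the frame. The formula
$$\lambda_k:=\Diamond^{k+1}1\wedge\Box(\Diamond^k1\to\Diamond^{k+1}1)$$
says that some successor has height at least $k$ and none has height exactly $k$. A structure is *intrinsic* if each $p_k$ holds exactly where $\lambda_k$ does. We write $\simeq$ for equivalence in intrinsic structures. Every frame has an intrinsic labeling, so for formulae without propositions we may consider intrinsic structures only.

For $p=p_k$, define the strings
$$\mathsf{And}_p:={\downarrow}y.\Diamond^{k+1}@_y\,\Box{\downarrow}y.\Box^k@_y\Diamond^{k+1},\qquad \mathsf{If}_p:=\overline{\mathsf{And}_p}.$$
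A formula is *anchored* if it is $0$ or $1$, or if it starts with $@$ and has no free occurrence of $y$.

**Lemma 3.1.** *If $\psi$ is anchored and $i\ge0$, then*
$$\Diamond^i\mathsf{And}_p\,\psi\simeq(\Diamond^ip)\wedge\psi\qquad\text{and}\qquad\Box^i\mathsf{If}_p\,\psi\simeq(\Diamond^ip)\to\psi .$$

*Proof.* The truth value of $\psi$ depends neither on the current state nor on $y$, so we may treat it as a constant. If it is true, $\mathsf{And}_p\psi$ evaluates to $\lambda_k$. If it is false, $\mathsf{And}_p\psi$ evaluates to $\Diamond^{k+1}1\wedge\Box^{k+1}0$, which is false. This gives the first equivalence, and the second is its dual. ∎

A *probe* $\beta$ is a formula $\Diamond^ip$ with $i\ge0$. *Heads* $\chi$ and *rules* $\rho$ are given by
$$\chi::=1\mid\beta\wedge\chi\mid\Diamond\chi,\qquad \rho::=\beta\to\chi\mid\beta\to\rho\mid\Box\rho .$$
We usually omit a final "$\wedge\,1$". The *trigger* of a rule is the head defined by
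$$\mathrm{tr}(\beta\to\chi)=\beta\wedge1,\qquad \mathrm{tr}(\beta\to\rho)=\beta\wedge\mathrm{tr}(\rho),\qquad \mathrm{tr}(\Box\rho)=\Diamond\,\mathrm{tr}(\rho).$$

Each head or rule $\vartheta$ has a string $\langle\vartheta\rangle$. The string $\langle1\rangle$ is empty, and
$$\begin{aligned}
\langle\Diamond\vartheta\rangle&=\Diamond\langle\vartheta\rangle,& \langle\Diamond^ip\wedge\vartheta\rangle&={\downarrow}x.\Diamond^i\mathsf{And}_p\,@_x\langle\vartheta\rangle,\\
\langle\Box\vartheta\rangle&=\Box\langle\vartheta\rangle,& \langle\Diamond^ip\to\vartheta\rangle&={\downarrow}x.\Box^i\mathsf{If}_p\,@_x\langle\vartheta\rangle .
\end{aligned}$$
For a finite set $\Sigma$ of rules, let $S_\Sigma$ be the concatenation of the strings
$${\downarrow}r.\langle\mathrm{tr}(\Box\rho)\rangle\,@_r\,\langle\Box\rho\rangle\,@_r\qquad(\rho\in\Sigma).$$

**Lemma 3.2.** *For every sentence $\psi$,*
$$S_\Sigma\,\psi\ \simeq\ \psi\wedge\bigwedge_{\rho\in\Sigma}\big(\Diamond\,\mathrm{tr}(\rho)\wedge\Box\rho\big).$$

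*Proof.* Let $\xi$ start with $@_r$ and have no free variable but $r$. By Lemma 3.1 and induction on $\vartheta$, the formula $\langle\vartheta\rangle\xi$ is equivalent to $\vartheta$ with its final $1$ replaced by $\xi$. If $\xi$ is true, this has the value of $\vartheta$. If $\xi$ is false, it is false when $\vartheta$ is a head, and it has the value of $\neg\mathrm{tr}(\vartheta)$ when $\vartheta$ is a rule.

Now apply one factor of $S_\Sigma$ to $\psi$. Where $\psi$ is true we get $\mathrm{tr}(\Box\rho)\wedge\Box\rho$. Where $\psi$ is false we get $\mathrm{tr}(\Box\rho)\wedge\neg\mathrm{tr}(\Box\rho)$, which is false. The lemma follows by induction on $|\Sigma|$. ∎

So a string can impose any rules on all successors, provided that each rule is triggered at some successor. The next two lemmas show that neither this proviso nor intrinsic labeling is a real restriction.

**Lemma 3.3.** *Let $K$ be a structure and $n\ge1$. Adding $n+1$ states and some edges into them yields an intrinsic structure in which $p_0,\dots,p_{n-1}$ keep their values at the old states and are false at the new ones. New states have only new successors, and no cycle is created.*

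*Proof.* Add states $0,\dots,n$, with an edge from $m$ to $k$ whenever $k<m$. Give each old state $u$ an edge to $n$, and an edge to each $k<n$ such that $p_k$ is false at $u$. The new state $m$ has height $m$, and old states have height greater than $n$.

Let $k<n$. An old state satisfies $\lambda_k$ iff it has no edge to $k$. A new state with a successor of height at least $k$ also has the successor $k$, so no new state satisfies $\lambda_k$. ∎

**Lemma 3.4.** *Let $\Sigma$ be a finite set of rules over $p_1,\dots,p_{n-1}$, all true at a state $w$ of $K$. Then $K$ extends to an intrinsic structure $K^\sharp$ with a state $o$ such that:*

1. *$o$ satisfies $\Diamond\,\mathrm{tr}(\rho)\wedge\Box\rho$ for all $\rho\in\Sigma$.*
2. *$w$ is a successor of $o$, and no other successor of $o$ satisfies $p_0$.*
3. *Within $K$, the edges and the values of $p_0,\dots,p_{n-1}$ are unchanged. A path that leaves $K$ never returns, and from then on these propositions are false along it.*
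4. *$K^\sharp$ is finite if $K$ is, and acyclic if $K$ is.*

*Proof.* Let $m$ bound the modal depth of the rules. Add a path $d_0R\cdots Rd_m$ on which $p_1,\dots,p_{n-1}$ are true and $p_0$ is false. Every rule and every trigger holds at $d_0$. Add a state $o$ with successors $w$ and $d_0$, and apply Lemma 3.3.

In this last step, probes keep their values at old states and are false at new states. Thus true heads stay true, and every rule holds at every new state. By induction on rules, true rules stay true at old states. This gives (1). The other items hold by construction. ∎

### 3.2 No connectives at all

Write $\mathit{real}$ for $p_0$ and $\mathit{acc}$ for $p_1$. Our fixed conclusion is the word
$$\gamma:=\Diamond{\downarrow}x.\mathsf{And}_{\mathit{real}}\,@_x\,\mathsf{And}_{\mathit{acc}}\,1\ \simeq\ \Diamond(\mathit{real}\wedge\mathit{acc}).$$
Turing machines are deterministic, start on an empty tape, and halt by accepting or rejecting.

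**Lemma 3.5.** *From a Turing machine $M$ one can compute a word $\varphi_M$ in the variables $r,x,y$ such that:*

- *(a) If $M$ accepts, then $\varphi_M$ entails $\gamma$ over all frames.*
- *(b) If $M$ does not halt, then every model of $\varphi_M$ has an infinite path.*
- *(c) $\varphi_M$ holds at a state $o$ of some acyclic structure. This structure is finite if $M$ halts, and $\gamma$ is false at $o$ unless $M$ accepts.*

*Proof.* **The computation.** We use the standard simulation of $M$ by a one-way cellular automaton. Let $\Delta$ consist of the tape symbols and the pairs of a state and a tape symbol. Let $\#$ be the blank, and let $\delta:\Delta^3\to\Delta$ give the next content of a tape cell from its neighborhood. Put $\Gamma=\Delta\cup\Delta^2$, identifying $(\#,\#)$ with $\#$. Define $f:\Gamma^2\to\Gamma$ by
$$f(a,b)=(a,b),\qquad f((a,b),(b,c))=\delta(a,b,c)\qquad(a,b,c\in\Delta),$$
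with value $\#$ elsewhere. The two clauses overlap only at $(\#,\#)$, where both give $\#$.

Let $\sigma\in\Delta$ be the initial state scanning a blank. For $j\in\mathbb Z$ put
$$D(0,0)=\sigma,\qquad D(0,j)=\#\ \ (j\ne0),\qquad D(t+1,j)=f\big(D(t,j-1),D(t,j)\big).$$
Then $D(t,j)=\#$ unless $0\le j\le t$. Row $2s$ is the configuration after $s$ steps, shifted right by $s$, and row $2s+1$ lists its adjacent pairs.

Call a symbol of $\Gamma$ *running* if it contains a non-halting state, and *accepting* if it contains the accepting state. Let $T\le\infty$ be twice the running time of $M$. Below, $t$ ranges over the natural numbers with $t\le T$. Row $t$ contains a running symbol iff $t<T$. Some row contains an accepting symbol iff $M$ accepts.

**The word.** The intended model has a state $w$ with *hubs* at depth 1, *links* at depth 2 and *cells* at depth 4. A link connects two horizontally adjacent cells, and each cell has an edge to the cell in the same column of the next row. We say that $e$ *holds* $u$ if $eRvRu$ for some state $v$ satisfying the proposition $\mathit{act}$.

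The proposition $[a,i]$, for $a\in\Gamma$ and $i\in\mathbb Z_4$, marks a cell with symbol $a$ in a column congruent to $i$. Subscripts of $\mathit{new}$ and $\mathit{last}$ are also taken modulo 4. Let $\Sigma$ consist of the following rules, for all $a,b\in\Gamma$ and $i\in\mathbb Z_4$.

1. $\Box^2(\mathit{start}\to\Diamond(\mathit{act}\wedge\Diamond(\mathit{cell}\wedge\mathit{first}\wedge[\sigma,0])))$
2. $\Box^2(\mathit{start}\to\Diamond(\mathit{act}\wedge\Diamond(\mathit{cell}\wedge\mathit{new}_1\wedge[\#,1])))$
3. $\Box^4([a,i]\to\mathit{go})$, for running $a$
4. $\Box^2(\Diamond^2\mathit{go}\to\Box^2(\mathit{cell}\to\mathit{go}))$
5. $\Box^4(\mathit{go}\to\Diamond\mathit{cell})$
6. $\Box^4(\mathit{first}\to([a,0]\to\Box(\mathit{cell}\to\mathit{first}\wedge[f(\#,a),0])))$
7. $\Box^2(\Diamond^2[a,i]\to\Box^2([b,i+1]\to\Box(\mathit{cell}\to[f(a,b),i+1])))$
8. $\Box^4(\mathit{new}_i\to\Box(\mathit{cell}\to\mathit{last}_i))$
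9. $\Box(\mathit{hub}\to\Diamond(\mathit{link}\wedge\mathit{keep}))$
10. $\Box^2(\mathit{keep}\to\Box(\Diamond\mathit{cell}\to\mathit{act}))$
11. $\Box(\Diamond^3\mathit{last}_i\to\Diamond(\mathit{link}\wedge\Diamond(\mathit{act}\wedge\Diamond(\mathit{cell}\wedge\mathit{new}_{i+1}\wedge[\#,i+1]))))$
12. $\Box^3(\Diamond\mathit{last}_i\to\mathit{act})$
13. $\Diamond^4[a,i]\to\mathit{acc}$, for accepting $a$

The one equality test occurs in the word
$$\theta:={\downarrow}r.\Box^2{\downarrow}x.\Box^2\mathsf{If}_{\mathit{go}}\ \ @_r\Diamond{\downarrow}r.\mathsf{And}_{\mathit{hub}}\ \ @_r\Box{\downarrow}r.\mathsf{If}_{\mathit{link}}\ \ @_x\Box{\downarrow}x.\mathsf{If}_{\mathit{act}}\ \ @_x\Box^2{\downarrow}x.\mathsf{If}_{\mathit{cell}}\ \ @_r\Diamond^2x .$$
By Lemma 3.1, $\theta$ is true at a state $w$ of an intrinsic structure iff the following condition is met.

> (∗) For every $e$ at depth 2 from $w$ that satisfies $\Diamond^2\mathit{go}$, there is a $\mathit{hub}$-successor $z$ of $w$ with this property: every $\mathit{link}$-successor of $z$ reaches in two steps every $\mathit{cell}$-successor of every state held by $e$.

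Define
$$\varphi_M:=S_\Sigma\ \Diamond{\downarrow}r.\mathsf{And}_{\mathit{real}}\ @_r\Diamond^2\mathsf{And}_{\mathit{start}}\ @_r\,\theta .$$
By Lemmas 3.1 and 3.2,
$$\varphi_M\simeq\Diamond(\mathit{real}\wedge\Diamond^2\mathit{start}\wedge\theta)\wedge\bigwedge_{\rho\in\Sigma}(\Diamond\,\mathrm{tr}(\rho)\wedge\Box\rho).$$

**Parts (a) and (b).** An intrinsic model of $\varphi_M$ has a successor $w$ of the evaluation state that satisfies $\mathit{real}$, $\Diamond^2\mathit{start}$, (∗) and all rules. Depths are measured from $w$.

*Claim.* One can choose, successively for all $t$, states $u_{t,0},\dots,u_{t,t+1}$ and states $e_{t,0},\dots,e_{t,t}$ such that:

- $e_{t,j}$ is at depth 2 and holds $u_{t,j}$ and $u_{t,j+1}$;
- $u_{t,j}$ satisfies $\mathit{cell}\wedge[D(t,j),j]$;
- $u_{t,0}$ satisfies $\mathit{first}$, and $u_{t,t+1}$ satisfies $\mathit{new}_{t+1}$;
- $u_{t-1,0}\,R\,u_{t,0}$ if $t>0$.

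These states need not be distinct. For $t=0$, apply rules 1 and 2 to a $\mathit{start}$-state at depth 2.

Suppose row $t<T$ has been chosen. One of its cells satisfies $\mathit{go}$ by rule 3, and then all of them do by rule 4. By rule 5, choose a $\mathit{cell}$-successor $u_{t+1,j}$ of $u_{t,j}$ for each $j\le t+1$. It has the required labels by rule 6 if $j=0$, and by rule 7 at $e_{t,j-1}$ otherwise. By rule 8, $u_{t+1,t+1}$ satisfies $\mathit{last}_{t+1}$.

For $j\le t$, condition (∗) applied to $e_{t,j}$ gives a hub $z_j$. Every $\mathit{link}$-successor of $z_j$ reaches $u_{t+1,j}$ and $u_{t+1,j+1}$ in two steps. Rule 9 provides such a successor $e_{t+1,j}$ satisfying $\mathit{keep}$, and by rule 10 it holds both cells.

In particular, $z_t$ satisfies $\Diamond^3\mathit{last}_{t+1}$. Rule 11 gives a $\mathit{link}$-successor $e_{t+1,t+1}$ of $z_t$ that holds a state $u_{t+1,t+2}$ with the required labels. By the choice of $z_t$, this link also reaches $u_{t+1,t+1}$ in two steps, and by rule 12 it holds that cell. This proves the Claim.

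If $M$ accepts, rule 13 makes $\mathit{acc}$ true at $w$, which gives (a). If $M$ does not halt, then $u_{0,0}Ru_{1,0}R\cdots$ is an infinite path, which gives (b).

**Part (c).** We build a structure $K$. It has states $w$ and $z_0$ and, for each $t$, distinct states $u_{t,j}$ for $0\le j\le t+1$, $e_{t,j}$ for $0\le j\le t$, and $z_{t,j}$ for $0\le j<t$. Its edges and further states are:

- $wRz_0Re_{0,0}$, and $wRz_{t,j}Re_{t,j}$ for $j<t$;
- $z_{t,t-1}Re_{t,t}$ for $t\ge1$;
- $u_{t,j}Ru_{t+1,j}$ for $t<T$;
- paths of length two from $e_{t,j}$ to $u_{t,j}$ and to $u_{t,j+1}$, each with its own midpoint labeled $\mathit{act}$;
- for $t\ge1$, a path of length two from $e_{t,t}$ to $u_{t,t-1}$ with its own unlabeled midpoint.

Label $w$ with $\mathit{real}$, and with $\mathit{acc}$ iff $M$ accepts. Label each $z_{t,j}$ with $\mathit{hub}$. Label each $e_{t,j}$ with $\mathit{link}$, with $\mathit{keep}$ if $j<t$, and with $\mathit{start}$ if $t=0$. Label each $u_{t,j}$ with $\mathit{cell}$ and $[D(t,j),j]$. Add $\mathit{first}$ if $j=0$, $\mathit{last}_t$ if $j=t\ge1$, $\mathit{new}_{t+1}$ if $j=t+1$, and $\mathit{go}$ if $t<T$.

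This structure is acyclic, and it is finite if $T$ is. All rules hold at $w$, and only three of them need comment.

- Rule 7: a link reaches at most three consecutive cells of one row. Among these, column numbers congruent to $i$ and $i+1$ modulo 4 belong to a cell and its right neighbor.
- Rule 11: the only successor of $w$ that reaches $u_{t,t}$ in three steps, for $t\ge1$, is $z_{t,t-1}$. Its successor $e_{t,t}$ is the required link.
- Rule 12: an unlabeled midpoint leads to $u_{t,t-1}$, which has no label $\mathit{last}_i$.

Condition (∗) holds with $z=z_{t+1,j}$ for $e=e_{t,j}$ and $t<T$. Indeed, $e_{t+1,j}$ reaches $u_{t+1,j}$ and $u_{t+1,j+1}$. If $j=t$, the second successor $e_{t+1,t+1}$ of $z$ reaches both cells as well, one of them through its unlabeled midpoint.

Finally apply Lemma 3.4, with $n$ large enough to cover all propositions used. By item (3), condition (∗) survives in $K^\sharp$. By items (1) and (2), $o$ satisfies $\varphi_M$, and it satisfies $\gamma$ iff $w$ satisfies $\mathit{acc}$. Item (4) completes the proof. ∎

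Our main result follows.

**Theorem 3.6.** *Let $\mathfrak F$ be a frame class that contains all finite acyclic frames.*

1. *It is undecidable whether a word with three variables entails the fixed word $\gamma$ over $\mathfrak F$. Equivalence of two such words over $\mathfrak F$ is also undecidable. Over the class of all frames, both problems are RE-complete.*
2. *If no frame in $\mathfrak F$ has an infinite path, then satisfiability of words with three variables over $\mathfrak F$ is undecidable. Hence $\mathfrak F\text{-}\mathrm{SAT}(B)$ is undecidable for every $B$, including $B=\emptyset$.*

*Proof.* By Lemma 3.5, $\varphi_M$ entails $\gamma$ over $\mathfrak F$ if $M$ accepts, and does not if $M$ rejects. No decidable set separates the accepting machines from the rejecting ones, so entailment is undecidable. Over all frames, the entailment holds iff $M$ accepts, and Theorem 2.1(2) gives the upper bound.

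For equivalence, consider the word
$$\varphi'_M:={\downarrow}r.\Diamond{\downarrow}x.\mathsf{And}_{\mathit{real}}\,@_x\,\mathsf{And}_{\mathit{acc}}\,@_r\,\varphi_M .$$
By Lemma 3.1 it is equivalent to $\gamma\wedge\varphi_M$. So it is equivalent to $\varphi_M$ iff $\varphi_M$ entails $\gamma$.

Under the assumption of (2), parts (b) and (c) of Lemma 3.5 show that $\varphi_M$ is satisfiable over $\mathfrak F$ iff $M$ halts. ∎

Reading successors as elements gives a statement about sets.

**Corollary 3.7.** *Truth of set-theoretic sentences of the form*
$$\exists x_0\ Q_1x_1{\in}x_{\mathrm{pa}(1)}\cdots Q_nx_n{\in}x_{\mathrm{pa}(n)}\ (x_a\in x_b)$$
*is undecidable, both in the well-founded universe and in the hereditarily finite sets.*

*Proof.* Take the prefix form of $\varphi_M$. It ends in $\exists v{\in}x_b\,(v=x_a)$, which we replace by $x_a\in x_b$. Quantify $x_0$ existentially.

If $M$ halts, take a finite acyclic model of $\varphi_M$ and define $c(u)=\{c(v):uRv\}$ by recursion. The map $c$ sends the successors of $u$ onto the elements of $c(u)$, and it preserves equalities. By induction on the prefix, the image of the evaluation state is a hereditarily finite witness for $x_0$.

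If $M$ does not halt, a witness would yield an infinite descending $\in$-chain by Lemma 3.5(b). So the sentence is true iff $M$ halts. ∎

### 3.3 Constants and negation – The clones I and N

From now on we consider satisfiability over all frames. One occurrence of $0$ at the end of a string already gives PSPACE-hardness. The proof applies Lemma 3.2 to the usual evaluation of quantified Boolean formulae on a tree (compare [11,7]).

**Theorem 3.8.** *$\mathrm{SAT}(B)$ is PSPACE-hard if $B\not\subseteq\mathsf R_1$, already for formulae $\pi0$ with three variables.*

*Proof.* Let $\Psi=Q_1X_1\cdots Q_nX_n(C_1\wedge\dots\wedge C_m)$, where the $C_j$ are clauses and $n,m\ge1$. Let $\Sigma$ contain the following rules, for $1\le i\le n$ and $\ell\in\{X_i,\neg X_i\}$.

- $\Box^{i-1}(\mathit{lev}_{i-1}\to\Diamond(\mathit{lev}_i\wedge\mathit{lit}_\ell))$
- $\Box^i(\mathit{lit}_\ell\to\Box^{n-i}(\mathit{lev}_n\to\mathit{sat}_j))$, if $\ell$ occurs in $C_j$
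- $\Box^n(\mathit{sat}_1\to(\cdots\to(\mathit{sat}_m\to\mathit{val}_n)\cdots))$
- $\Box^i(\mathit{lit}_\ell\to(\mathit{val}_i\to\mathit{win}_\ell))$
- $\Box^{i-1}(\Diamond\mathit{win}_\ell\to\mathit{val}_{i-1})$, if $Q_i=\exists$
- $\Box^{i-1}(\Diamond\mathit{win}_{X_i}\to(\Diamond\mathit{win}_{\neg X_i}\to\mathit{val}_{i-1}))$, if $Q_i=\forall$

The formula
$$S_\Sigma\ \Diamond{\downarrow}r.\mathsf{And}_{\mathit{lev}_0}\,@_r\,\mathsf{If}_{\mathit{val}_0}\,0$$
is computable in logarithmic space. By Lemmas 3.1, 3.2 and 3.4, it is satisfiable iff some state $w$ of some structure satisfies $\Sigma$ and $\mathit{lev}_0\wedge\neg\mathit{val}_0$.

Suppose $w$ satisfies $\Sigma$ and $\mathit{lev}_0$. The first rule provides a state at depth $i$ for every assignment to $X_1,\dots,X_i$, with edges following extension of assignments. By downward induction on $i$, this state satisfies $\mathit{val}_i$ whenever the rest of $\Psi$ is true under the assignment. So if $\Psi$ is true, then $w$ satisfies $\mathit{val}_0$.

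If $\Psi$ is false, take the tree of partial assignments. Label a node of level $i$ with $\mathit{lev}_i$, with $\mathit{lit}_\ell$ for its last literal $\ell$, and with $\mathit{val}_i$ and $\mathit{win}_\ell$ if the rest of $\Psi$ is true there. Label a leaf with $\mathit{sat}_j$ if it satisfies $C_j$. The root is a state $w$ as required. Hence the formula is satisfiable iff $\Psi$ is false. ∎

For the matching upper bound, we translate a string into modal formulae with few distinct subformulae.

**Theorem 3.9.** *$\mathrm{SAT}(B)$ is in PSPACE if $B\subseteq\mathsf N$.*

*Proof.* Drop the inessential arguments of connectives and push negations inward. This leaves a string followed by a constant or a literal. Unless that is $0$ or a negated nominal or variable, the formula is satisfiable in a reflexive singleton. So consider a prefix form
$$\Phi=Q_1x_1{\in}x_{\mathrm{pa}(1)}\cdots Q_nx_n{\in}x_{\mathrm{pa}(n)}\ (x_a\ne x_b),$$
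where $0$ is written as $x_0\ne x_0$.

A *forest* is a disjoint union of trees, one with root $x_i$ for each index $i\le0$ in use. If $\Phi$ is satisfiable, it holds in a forest. To see this, unravel the model separately from each such $x_i$. The projection maps successors onto successors, and states with different projections are different.

Let $a_0,\dots,a_m=a$ and $b_0,\dots,b_{m'}=b$ be the chains of indices with $a_0,b_0\le0$ and $\mathrm{pa}(a_l)=a_{l-1}$, $\mathrm{pa}(b_l)=b_{l-1}$. If $a_0\ne b_0$ or $m\ne m'$, then $\Phi$ holds in the forest of infinite binary trees. It also holds there if $a_l\ne b_l$ and $Q_{\max(a_l,b_l)}=\exists$ for some $l$, because that quantifier can ensure $x_{a_l}\neq x_{b_l}$. We accept in these cases, and assume from now on that none of them occurs.

We next assign numbers to states that record which quantifier will be the first to meet an empty range under optimal play. Put $s_j=n+1-j$ if $Q_j=\forall$, and $s_j=-(n+1-j)$ if $Q_j=\exists$. For a family of integers, let $\mathrm{dom}$ be its member of largest absolute value, or $0$ if the family is empty. By downward recursion on $j$, define
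$$\nu_j(u)=\mathrm{dom}\{\varepsilon_k(u):\mathrm{pa}(k)=j\}$$
and, for $j\ge1$,
$$\varepsilon_j(u)=\begin{cases}s_j&\text{if $u$ has no successor,}\\ \max_{uRv}\nu_j(v)&\text{otherwise, if }Q_j=\exists,\\ \min_{uRv}\nu_j(v)&\text{otherwise, if }Q_j=\forall.\end{cases}$$
A nonzero value of $\varepsilon_j$ equals $s_k$, where $k$ is $j$ or a descendant of $j$ under $\mathrm{pa}$. So in every use of $\mathrm{dom}$, here and below, the nonzero members have distinct absolute values.

Let $\Phi_i$ be $\Phi$ without its first $i$ quantifiers. Let $\Phi_i^\circ$ be $\Phi_i$ with each quantified $x_j$ restricted to states where $\nu_j=0$. Given values for the variables up to $x_i$, put
$$d_i=\mathrm{dom}\{\varepsilon_k(x_{\mathrm{pa}(k)}):\mathrm{pa}(k)\le i<k\}.$$

*Claim 1.* $\Phi_i$ is true if $d_i>0$, false if $d_i<0$, and has the value of $\Phi_i^\circ$ if $d_i=0$.

We use downward induction, the case $i=n$ being trivial. Let $j=i+1$ and $u=x_{\mathrm{pa}(j)}$. Assume $Q_j=\exists$, as the other case is dual. Let $d$ be defined like $d_i$ but without the member $k=j$. Then $|d|<|s_j|$.

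If $u$ has no successor, then $d_i=s_j<0$ and $\Phi_i$ is false. Otherwise, choosing $x_j=v$ gives $d_j$ the sign of $d+\nu_j(v)$, while $d_i$ has the sign of $d+\max_v\nu_j(v)$. This settles the cases $d_i>0$ and $d_i<0$. If $d_i=0$, then $d=\max_v\nu_j(v)=0$. Successors with $\nu_j(v)<0$ falsify $\Phi_j$, and for the others $\Phi_j$ has the value of $\Phi_j^\circ$. This proves Claim 1.

The conditions $\nu_j=c$ and $\varepsilon_j=c$, for $|c|\le n$, are modally definable. The first is a Boolean combination, of polynomial size, of conditions $\varepsilon_k=c'$. The second is $\Box0$ if $c=s_j$. For other $c$ and $Q_j=\exists$ it is
$$\Diamond(\nu_j=c)\wedge\Box\bigvee_{c'\le c}(\nu_j=c'),$$
and for $Q_j=\forall$ we use $c'\ge c$ instead. Altogether these formulae have polynomially many distinct subformulae. Let $G_j$ be the formula for $\nu_j=0$.

Put $F_m=0$. For $l=m,\dots,1$, let $e=\min(a_l,b_l)$ and $e'=\max(a_l,b_l)$, and put
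$$F_{l-1}=\begin{cases}\Diamond(G_e\wedge(G_{e'}\to F_l))&\text{if }Q_e=\exists,\\ \Box(G_e\to(G_{e'}\to F_l))&\text{if }Q_e=\forall.\end{cases}$$

*Claim 2.* In a forest with $d_0=0$, the formula $\Phi_0^\circ$ is true iff $F_0$ holds at $x_{a_0}$.

We have $\nu_i(x_i)=0$ at each root. Moreover, $\nu_{\mathrm{pa}(j)}(u)=0$ implies that $u$ has a successor with $\nu_j=0$. So all restricted quantifiers have nonempty ranges, and those outside the two chains can be deleted.

Let $\Pi_l$ consist of the restricted quantifiers with indices $a_1,\dots,a_l,b_1,\dots,b_l$, in their original order. We show by downward induction on $l$ that $\Phi_0^\circ$ is equivalent to
$$\Pi_l\,\big(x_{a_l}\ne x_{b_l}\vee F_l(x_{a_l})\big).$$
This is clear for $l=m$. The step to $l-1$ is immediate if $a_l=b_l$.

Otherwise, the innermost quantifier binds $x_{e'}$ and is universal. In a forest, $x_e$ is a successor of $x_{\mathrm{pa}(e')}$ iff $x_{a_{l-1}}=x_{b_{l-1}}$. Eliminating this quantifier therefore leaves the matrix
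$$x_{a_{l-1}}\ne x_{b_{l-1}}\ \vee\ (G_{e'}\to F_l)(x_e).$$
The first disjunct does not contain $x_e$, the second contains only $x_e$, and no remaining range depends on $x_e$. As ranges are nonempty, the quantifier for $x_e$ can be moved onto the second disjunct. That disjunct becomes $F_{l-1}(x_{\mathrm{pa}(e)})$, and in the presence of the first we may replace $x_{\mathrm{pa}(e)}$ by $x_{a_{l-1}}$. The case $l=0$ is Claim 2.

The algorithm guesses the value $c_i=\nu_i(x_i)$ at each root, so that $d_0=\mathrm{dom}\{c_i\}$. It rejects if $d_0<0$. Otherwise it tests each modal formula $\nu_i=c_i$ for satisfiability, adding the conjunct $F_0$ when $i=a_0$ and $d_0=0$. Tree models of these formulae can be chosen independently, so the two claims show that this is correct. By Theorem 2.1(3), polynomial space suffices. ∎

### 3.4 Disjunction – The clone V

The LOGSPACE bound of [12] for this clone relies on the claim that a satisfiable formula remains satisfiable along some single branch of its syntax tree. A counterexample is
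$${\downarrow}r.\Diamond{\downarrow}x.@_r\Diamond{\downarrow}y.@_r\Box{\downarrow}z.\,(@_z\Diamond@_x\Box0\ \vee\ @_y\Diamond@_z\Box0).$$
It is true if $x$ has no successor and $y$ has one. The first disjunct alone fails for $z=x$, and the second alone fails for $z=y$.

In fact the problem is not elementary. For the lower bound we use the familiar encoding of large numbers by shallow trees (see, e.g., [8]).

**Theorem 3.10.** *$\mathrm{SAT}(B)$ is TOWER-complete if $[B\cup\{1\}]=\mathsf V$.*

*Proof.* Changing the base costs at most one exponential, so we work with $\vee,0,1$.

**Upper bound.** If some leaf of the formula is not $0$, the formula holds in the reflexive singleton with all atoms true. Otherwise let $n$ be its modal depth. Let $H$ be the frame of the hereditarily finite sets of rank at most $n$, with elements as successors.

In any structure, put $\tau_0(u)=\emptyset$ and $\tau_{l+1}(u)=\{\tau_l(v):uRv\}$. Consider a subformula of modal depth $k$. Replace the current state and each named state $u$ by some $\tau_l(u)$ with $k\le l\le n$, where $l$ may vary from name to name. Induction on the subformula shows that its value in $H$ equals its original value. Indeed, all leaves are $0$, and $\tau_{l-1}$ maps the successors of $u$ onto the elements of $\tau_l(u)$. So it suffices to try all states and namings in $H$, which is possible in TOWER.

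**Lower bound.** We use three propositions $\mathit{obj},\mathit{zero},\mathit{one}$. Write $v\lhd u$ if $v$ is an $\mathit{obj}$-successor of $u$. *Positive formulae* are built from atoms $\mathit{zero}(v)$ and $\mathit{one}(v)$ by $\wedge$, $\vee$, $\exists v\lhd u$ and $\forall v\lhd u$. Here a universal quantifier also asserts that its range is nonempty. Bound variables are fresh and pairwise distinct, and $y$ is not used.

For positive $\vartheta$ and anchored $\psi$, define
$$\begin{aligned}
C(p(v),\psi)&=@_v\mathsf{And}_p\,\psi,\\
C(\vartheta\wedge\vartheta',\psi)&=C(\vartheta,C(\vartheta',\psi)),\\
C(\vartheta\vee\vartheta',\psi)&=@_r\big(C(\vartheta,\psi)\vee C(\vartheta',\psi)\big),\\
C(\exists v\lhd u\,\vartheta,\psi)&=@_u\Diamond{\downarrow}v.\mathsf{And}_{\mathit{obj}}\,C(\vartheta,\psi),\\
C(\forall v\lhd u\,\vartheta,\psi)&=@_u\Diamond\mathsf{And}_{\mathit{obj}}\,@_u\Box{\downarrow}v.\mathsf{If}_{\mathit{obj}}\,C(\vartheta,\psi).
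\end{aligned}$$
By Lemma 3.1 and induction, $C(\vartheta,\psi)$ is anchored and $C(\vartheta,\psi)\simeq\vartheta\wedge\psi$. The translation adds no connective but $\vee$, and its size is at most exponential.

Let $\zeta$ be a first-order sentence of length $n$ over $<$ and a unary predicate $P$. Put $h=cn$, with $c$ from Theorem 2.1(4). Let $O_0=\{0,1\}$, and let $O_{k+1}$ consist of the nonempty subsets of $O_k$. Then $|O_h|>\mathrm{tow}(h)$. Order $O_0$ by $0<1$. Order $O_{k+1}$ by letting $X<Y$ iff $X\neq Y$ and the largest element of their symmetric difference lies in $Y$. Put
$$\begin{aligned}
\vartheta_0&=\forall v_1\lhd r\ \forall v_2\lhd v_1\cdots\forall v_{h+2}\lhd v_{h+1}\,\big(\mathit{zero}(v_{h+2})\vee\mathit{one}(v_{h+2})\big),\\
\psi_0&=@_r\Box^{h+2}{\downarrow}x.\mathsf{If}_{\mathit{zero}}\,@_x\,\mathsf{If}_{\mathit{one}}\,0 .
\end{aligned}$$

Assume that both hold. Then every state $h+2$ many $\lhd$-steps below $r$ satisfies exactly one of $\mathit{zero}$ and $\mathit{one}$, and all ranges on the way there are nonempty. So a state $h+2-k$ steps below $r$ denotes an element of $O_k$. For $k>0$, this is the set of the denotations of its $\mathit{obj}$-successors. Order and equality of denotations are defined by
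$$\begin{aligned}
u<_0v&:=\mathit{zero}(u)\wedge\mathit{one}(v),\\
u\approx_kv&:=\neg(u<_kv)\wedge\neg(v<_ku),\\
u<_{k+1}v&:=\exists b\lhd v\ \forall a\lhd u\,\big(\neg(a\approx_kb)\wedge(b<_ka\to\exists b'\lhd v\ a\approx_kb')\big).
\end{aligned}$$

Obtain $\zeta'$ from $\zeta$ by bounding all quantifiers by $\lhd X$ and replacing $<$ by $<_h$, equality by $\approx_h$, and $P(v)$ by $\exists v'\lhd Y\ v\approx_hv'$. Put $\exists X\lhd r\,\exists Y\lhd r\,\zeta'$ into negation normal form, and replace $\neg\mathit{zero}$ by $\mathit{one}$ and $\neg\mathit{one}$ by $\mathit{zero}$. Under $\vartheta_0\wedge\psi_0$, these steps preserve truth. Call the resulting positive formula $\vartheta_1$. The reduction outputs
$${\downarrow}r.\,C(\vartheta_0\wedge\vartheta_1,\psi_0),$$
which takes elementary time.

In a model of this formula, the denotation of $X$ is a finite linear order. It satisfies $\zeta$ when $P$ is read as membership in the denotation of $Y$.

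Conversely, if $\zeta$ is satisfiable, it has a model on a proper subset $X$ of $O_h$. Let $Y$ consist of the extension of $P$ and one element of $O_h\setminus X$. Take the membership graph on the disjoint union of $O_0,\dots,O_{h+1}$, and add a root with successors $X$ and $Y$. Let $\mathit{obj}$ hold everywhere, $\mathit{zero}$ at $0$, and $\mathit{one}$ at $1$. Lemma 3.3 makes this structure intrinsic without affecting $\vartheta_0$, $\vartheta_1$ or $\psi_0$. So the output formula holds at the root. ∎

### 3.5 All remaining clones

For conjunction and exclusive or, a single occurrence causes undecidability.

**Theorem 3.11.** *Satisfiability over all frames is coRE-complete for formulae $\varphi\wedge\pi0$, and also for formulae $\varphi\oplus\varphi'$. Here $\varphi,\varphi'$ are words and $\pi$ is a string, with three variables in total.*

*Proof.* The formulae
$$\varphi_M\wedge\Box{\downarrow}x.\mathsf{If}_{\mathit{real}}\,@_x\,\mathsf{If}_{\mathit{acc}}\,0\qquad\text{and}\qquad\varphi_M\oplus\varphi'_M$$
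are both equivalent to $\varphi_M\wedge\neg\gamma$. By Lemma 3.5, this is satisfiable iff $M$ does not accept. The upper bound is Theorem 2.1(2). ∎

We can now assemble the classification.

**Theorem 3.12.** *Let $B$ be a finite set of Boolean functions. Over all frames and with the operators $\Diamond,\Box,{\downarrow},@$, the problem $\mathrm{SAT}(B)$ is*

1. *trivial if $B\subseteq\mathsf R_1$;*
2. *PSPACE-complete if $[B\cup\{1\}]$ is $\mathsf I$ or $\mathsf N$;*
3. *TOWER-complete if $[B\cup\{1\}]=\mathsf V$;*
4. *coRE-complete otherwise.*

*Proof.* Item (1) is Theorem 2.1(1). If $B\not\subseteq\mathsf R_1$, then $[B\cup\{1\}]$ contains both constants and is one of the seven clones listed in Section 2. Theorems 3.8–3.10 give (2) and (3). Each of $\mathsf E,\mathsf M,\mathsf L,\mathsf{BF}$ contains $\wedge$ or $\oplus$. Substituting fixed $B$-definitions of this connective and of $0$ in Theorem 3.11 gives the hardness in (4), and Theorem 2.1(2) gives membership. ∎

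## 4 Conclusions

The operators $\Diamond,\Box,{\downarrow},@$ cause undecidability without help from the connectives. Over all frames, entailment is undecidable everywhere in Post's lattice. Over finite acyclic frames, so is satisfiability. Satisfiability over all frames is decidable exactly when the connectives lie in $\mathsf R_1$, $\mathsf N$ or $\mathsf V$, and we have determined its complexity in each case.

Our constructions need states without successors, and they distinguish paths of different lengths. They therefore do not cover the transitive, total and equivalence frames also studied in [12]. The LOGSPACE bound stated there for negation over transitive frames is derived from the argument for arbitrary frames, so it should be re-examined. We also leave open whether entailment between words is decidable with one or two variables.
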